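\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]

\title{\bf Dynamical distribution networks with flow constraints and periodic in/outflows: boundedness and doubly exponential amplification for quadratic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a distribution network with a quadratic Hamiltonian on a weakly connected graph with $n$ vertices. Each edge flow is generated by a saturated proportional-integral controller with arbitrary positive gains. The in/outflows are periodic, of any amplitude, or more generally differ from a constant mean by a signal whose first two primitives are bounded by some number $A$. We prove that the storage is bounded if and only if the mean can be routed within the flow constraints. If it cannot, the storage stays at a bounded distance from the slowest possible linear growth. If it can, then for a fixed network, mean and initial state the storage is $O(A^{2^{n-2}})$ as $A\to\infty$. For every $n\ge3$ this exponent is attained, on a path with unit capacities and gains, by periodic in/outflows of long period.
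\end{abstract}

\section{INTRODUCTION}

This paper concerns networks in which a commodity is stored at the vertices of a directed graph and is moved along edges of limited capacity. The flow on an edge is set by a saturated proportional-integral (PI) controller that reacts to the imbalance between its two endpoints. Wei and van der Schaft studied this closed loop for constant in/outflows \cite{WS13,WS14a}, and characterized load balancing in \cite{WS14b}. Both \cite{WS14a} and \cite{WS14b} end by asking what happens when the in/outflows are periodic. The demand may then exceed the capacities during part of every period, the integrators wind up again and again, and the known Lyapunov function no longer decreases. The problem is to decide whether the storage stays bounded, and how large it can become.

We answer both questions for quadratic Hamiltonians, on any weakly connected graph and for any constraint intervals and positive gains. Boundedness depends only on the mean of the in/outflows: the PI controllers keep the storage bounded whenever any strategy can, and otherwise they are optimal up to an additive constant (Theorem \ref{main}). The size of the bound is another matter. If the first two primitives of the fluctuation are bounded by $A$ and the mean can be routed, our bound is a polynomial in $A$ of degree $2^{n-2}$, where $n$ is the number of vertices. This degree is attained on a path, by periodic in/outflows whose period is allowed to grow with $A$ and $n$ (Theorem \ref{lower}). In particular, in/outflows of size $n^{O(n)}$ can sustain a storage oscillation of size $2^{2^{n-2}}$.

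The paper is organized as follows. Section 2 fixes notation, and Section 3 introduces the model. Time-varying in/outflows have previously been handled by changing the controller. The internal model designs of \cite{DP13,BDP15} use a model of the signal generator, and the treatment of capacities in \cite{DP13} requires the balancing flow to lie strictly inside the constraints at all times. Saturated controllers for constant demand are analyzed in \cite{Bauso13,Trip19}. Overload has been studied for static routing policies in \cite{GT06,CLS15}, and the most balanced overload vector appears in \cite{GT06}. Here the PI controller is left unchanged, and the demand need not be feasible at any single instant.

In Section 4 we rewrite the closed loop as a system of coupled double integrators with bounded errors inside the saturations. For neutrally stable plants such errors admit a linear gain \cite{LCS96}. The closest earlier results concern a single saturated double integrator, which corresponds to two vertices and one edge. Chitour \cite{Chitour01} determined the growth of its nonlinear gains. Wang, Saberi, Stoorvogel and Grip \cite{Wang12}, following \cite{Wen08}, proved boundedness under finitely many sinusoids with a small bias. In a network there is a further difficulty: some edges may absorb energy from the disturbance indefinitely while the state is far from the origin. Section 5 overcomes this by an induction on the rank of the set of such edges. Section 6 shows that the squaring in each step of this induction really takes place. Conclusions are drawn in Section 7.

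\section{Preliminaries and notations}

Throughout, $\mathcal G$ is a weakly connected directed graph without self-loops, with $n\ge2$ vertices and $m$ edges. The column $B_e$ of its incidence matrix $B$ has the entry $1$ at the head of the edge $e$, the entry $-1$ at its tail, and zeros elsewhere. The kernel of $B^\top$ is spanned by the all-ones vector $\mathbf 1$, so $B$ has rank $n-1$.

We use Gordan's theorem in the following form. Let $W$ be a subspace of a Euclidean space and let $b_1,\dots,b_l$ be vectors such that no nontrivial nonnegative combination of them lies in $W$. Then some $\zeta\perp W$ satisfies $b_i^\top\zeta\ge1$ for all $i$.

\medskip\noindent{\bf Notation}: Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $s_+=\max(s,0)$. For $u^-<u^+$, the map $\sat(\cdot\,;u^-,u^+)$ is the projection onto the box $\mathcal U=\{u\mid u^-\le u\le u^+\}$, and $\sigma(s)=\sat(s;-1,1)$. Relations involving derivatives are meant almost everywhere. The increment of a function $V$ over a given time interval is written $\Delta V$.

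\section{A dynamical network model with time-varying in/outflows}

The network and its controllers are described by
\begin{equation}\label{loop}
\begin{aligned}
\dot x&=Bu+Ed(t), &\qquad y&=B^\top\frac{\partial H}{\partial x}(x),\\
\dot x_c&=y, & u&=\sat(-Ry-Kx_c\,;u^-,u^+).
\end{aligned}
\end{equation}
Here $x\in\mathbb R^n$ is the storage, $u\in\mathbb R^m$ is the flow, and $x_c\in\mathbb R^m$ is the controller state. The matrix $E$ assigns the in/outflows $d$ to vertices. The gain matrices $R$ and $K$ are diagonal, with positive entries $R_e$ and $K_e$. We assume throughout that
\[
H(x)=\tfrac12x^\top Qx,\qquad Q=Q^\top\ \text{positive definite}.
\]
For locally integrable $d$, the solutions are unique and exist for all $t\ge0$. The orthogonal projection $\chi$ of $x_c$ onto $\ker B$ is constant in time. It vanishes if $\mathcal G$ is a tree or if $x_c(0)=0$.

\begin{definition}\label{class}
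The in/outflows $d$ have \emph{mean} $\bar d$ and \emph{fluctuation at most} $A$ if
\[
d=\bar d+\ddot p,\qquad \|p(t)\|\le A,\quad \|\dot p(t)\|\le A\quad(t\ge0)
\]
for some $C^1$ function $p$ with locally absolutely continuous derivative.
\end{definition}

Every locally integrable periodic function has finite fluctuation, as one sees by taking zero-mean primitives of $d-\bar d$ twice. So does every finite sum of such functions. If $d$ has period $\Theta$ and $\|d-\bar d\|\le D$, one can take $A=D\max(\Theta,\Theta^2)$.

\begin{definition}
The mean $\bar d$ is \emph{feasible} if $Bu+E\bar d=0$ for some $u\in\mathcal U$, and \emph{strictly feasible} if this holds with $u^-<u<u^+$. The \emph{overload vector} $v$ is the minimizer of $H$ on the polytope $B\mathcal U+E\bar d$.
\end{definition}

Thus $v=0$ exactly when $\bar d$ is feasible. Strict feasibility is equivalent to the interior point condition of \cite{WS14b}.

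The vector $v$ limits what any strategy can achieve. The time average of a measurable flow $u(t)\in\mathcal U$ lies in $\mathcal U$. Integrating $\dot x=Bu+Ed$ therefore gives
\begin{equation}\label{limit}
H(x(t))^{1/2}\ \ge\ t\,H(v)^{1/2}-C\big(\|x(0)\|+A\big),
\end{equation}
where $C$ depends only on $Q$ and $E$. This holds even if $u$ is chosen centrally, with knowledge of the future of $d$.

\section{Basic setting: relay systems}

We first absorb the fluctuation into the saturations; compare \cite{Wang12} for one double integrator. Let $\hat u=(u^++u^-)/2$ and $c=(u^+-u^-)/2$, and write $u_e=\hat u_e-c_ef_e$. Then
\[
f_e=\sigma\big((R_ey_e+K_ex_{c,e}+\hat u_e)/c_e\big).
\]
Write $x_c(0)=B^\top\mu+\chi$ with $\mu\perp\mathbf 1$, and put
\[
z=Q^{-1/2}\mu+Q^{1/2}\Big(\int_0^tx-Ep\Big),\quad b_e=c_eQ^{1/2}B_e,\quad g=Q^{1/2}(B\hat u+E\bar d),\quad \tau_e=\frac{R_e}{K_e}.
\]
With $\xi=\dot z$ we have
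\begin{equation}\label{back}
x=Q^{-1/2}\xi+E\dot p,\qquad x_c=B^\top Q^{1/2}z+B^\top QEp+\chi .
\end{equation}
So the argument of $\sigma$ equals $K_ec_e^{-2}b_e^\top(z+\tau_e\xi)$, up to an error bounded by a constant times $1+A+\|\chi\|$. It follows that
\begin{align}
&\dot z=\xi,\qquad \dot\xi=g-\sum_eb_ef_e,\label{relay1}\\
&|f_e|\le1,\qquad f_e=\sgn s_e\ \text{ if }|s_e|>P,\qquad\text{where } s_e=b_e^\top(z+\tau_e\xi),\label{relay2}
\end{align}
for a number $P\ge1$ of the form
\begin{equation}\label{width}
P=C(1+A+\|\chi\|).
\end{equation}

A \emph{relay system} on a Euclidean space $\mathcal X$ consists of a vector $g$, nonzero vectors $b_e$ indexed by at most $m$ edges, and numbers $\tau_e>0$. A \emph{trajectory of width} $P\ge1$ is any solution of (\ref{relay1}), (\ref{relay2}) with measurable $f_e$. The \emph{rank} $r$ of the system is the dimension of the span of the $b_e$. We set
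\[
Z=\Big\{\sum_eb_ef_e\ \Big|\ |f_e|\le1\Big\},\qquad \delta=\dist(g,Z).
\]
For the network we have $r=n-1$, and $Q^{1/2}v$ is the point of least norm in $g-Z$.

Fix $0<\lambda<\min_e\tau_e$ and define
\[
q=z+\lambda\xi,\qquad q_e=b_e^\top q,\qquad \xi_e=b_e^\top\xi,\qquad \theta_e=\tau_e-\lambda>0,
\]
so that $s_e=q_e+\theta_e\xi_e$. The \emph{energy} and the \emph{size} of a state are
\[
V=\tfrac12\|\xi\|^2+F(q),\quad\text{where } F(q)=\sum_e|q_e|-g^\top q,
\qquad\text{and}\qquad \rho=\max_e\max\big(|\xi_e|,|q_e|^{1/2}\big).
\]
The energy is a variant of the Lyapunov function of \cite{WS13,WS14a}. It need not be bounded below. If the $b_e$ span $\mathcal X$, then $|V|\le C\rho^2$.

In this section and the next, the constants $C,C_1,C_2,\dots$ depend on the system, but not on the width, the trajectory or the length of a time interval. The value of $C$ may change from line to line. We will often use that $\|\dot\xi\|\le C$.

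\begin{lemma}\label{crude}
Suppose that (\ref{relay2}) holds, and that (\ref{relay1}) holds with a bounded term $h(t)$ added to $\dot\xi$. Then $\dot V\le\xi^\top h+CP$, where $C$ also depends on the bound for $h$.
\end{lemma}

\begin{proof}
With $\phi_e=\sgn q_e$ we have
\[
\dot V=\xi^\top h+\sum_e(\phi_e-f_e)\xi_e+\lambda\Big(\sum_e\phi_eb_e-g\Big)^{\!\top}\dot\xi .
\]
The last term is bounded. If $\theta_e\xi_e>P$, then either $q_e<0$ and $\phi_e=-1$, or $s_e>P$ and $f_e=1$. In both cases $(\phi_e-f_e)\xi_e\le0$. The case $\theta_e\xi_e<-P$ is symmetric. In the remaining case $(\phi_e-f_e)\xi_e\le2P/\theta_e$.
\end{proof}

Given a set $S$ of edges and signs $\phi_e=\pm1$ for $e\notin S$, we form the \emph{frozen system} on $\mathcal X$ with edge set $S$ and constant vector
\[
g'=g-\sum_{e\notin S}\phi_eb_e .
\]
There are finitely many frozen systems, and the distance $\delta'$ of each satisfies $\delta'\ge\delta$. A trajectory \emph{follows} the frozen system on an interval if $f_e=\sgn q_e=\phi_e$ there for all $e\notin S$. It is then a trajectory of the frozen system, with the same width and the same energy.

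The next lemma says that a large trajectory follows frozen systems of smaller rank nearly all the time. It is similar in spirit to the cluster decompositions of many-body scattering theory \cite{Graf90}.

\begin{lemma}\label{window}
Suppose that the $b_e$ span $\mathcal X\neq\{0\}$. There is a constant $C_1$ with the following property. Let $T\ge P$, and let $I$ be an interval of length at most $T$ whose left endpoint $t_0$ satisfies $\rho(t_0)\ge C_1T$. After removal of at most $m$ intervals of length at most $C_1$, what remains of $I$ consists of at most $m+1$ intervals. On each of these the trajectory follows a frozen system of rank less than $r$, whose edges satisfy $|q_e|\le C_1T^2$.
\end{lemma}

\begin{proof}
Put $\nu_e=\xi_e(t_0)$ and $\Lambda=C'T$. For a sufficiently large constant $C'$, both $\xi_e$ and $\dot q_e$ stay within $\Lambda/2$ of $\nu_e$ on $I$, and moreover $\Lambda\ge4T$ and $\Lambda^2/2>P+2\theta_e\Lambda$. Let
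\[
S=\{e\mid |\nu_e|\le\Lambda,\ |q_e(t_0)|\le\Lambda^2\}.
\]
If the $b_e$ with $e\in S$ spanned $\mathcal X$, we would have $\rho(t_0)\le C\Lambda$. So for large $C_1$ their rank is less than $r$. Note that $f_e=\sgn q_e$ whenever $|q_e|>P+\theta_e|\xi_e|$.

If $|\nu_e|\le\Lambda$, then $q_e$ varies on $I$ by at most $2\Lambda T\le\Lambda^2/2$. For $e\in S$ this gives $|q_e|\le2\Lambda^2$. For $e\notin S$ it gives $|q_e|\ge\Lambda^2/2$, so that $f_e=\sgn q_e$ is constant on $I$.

If $|\nu_e|>\Lambda$, then $q_e$ is monotone on $I$, with $|\dot q_e|\ge|\nu_e|/2$ and $|\xi_e|\le2|\nu_e|$. The times at which $|q_e|\le P+2\theta_e|\nu_e|$ form an interval of length at most $4+8\theta_e$, which we remove. On either side of it, $f_e=\sgn q_e$ is constant.
\end{proof}

\section{Boundedness conditions for the closed-loop dynamics}

Lemma \ref{crude} allows the energy to grow at a rate proportional to $P$. The central estimate shows that this cannot go on: the width affects only an additive constant, and not the long-term rate.

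\begin{lemma}\label{energy}
For every relay system of rank $r$ and every $\eta>0$ there is a constant $C$ such that all trajectories of width $P$ satisfy
\begin{equation}\label{key}
V(t_2)-V(t_1)\le CP^{2^r}+(\eta-\lambda\delta^2)(t_2-t_1),\qquad t_1\le t_2 .
\end{equation}
\end{lemma}

\begin{proof}
Decompose $\mathcal X$ into the span of the $b_e$ and its orthogonal complement. The dynamics, $V$ and $\delta^2$ split accordingly. On the complement we have $\dot\xi_\perp=g_\perp$, the energy has derivative $-\lambda\|g_\perp\|^2$, and the contribution to $\delta^2$ is $\|g_\perp\|^2$. This proves the case $r=0$, and allows us to assume that the $b_e$ span $\mathcal X$.

Let $r\ge1$, and assume the lemma for smaller ranks. Put $G(t)=V(t)+\lambda\delta^2t$ and $T=C_2P^{2^{r-1}}$, with $C_2\ge1$ to be chosen. Let $I$ be as in Lemma \ref{window}. Apply Lemma \ref{crude} on the removed intervals, and the induction hypothesis with $\eta/2$ on the others. Since $\delta'\ge\delta$, we obtain
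\[
\Delta G\le C_3P^{2^{r-1}}+\tfrac12\eta|I|,
\]
where $C_3$ does not depend on $C_2$. Take $C_2\ge2C_3/\eta$, so that $\Delta G\le\eta T$ when $|I|=T$. By cutting into pieces of length $T$ and a remainder, we conclude that
\begin{equation}\label{outside}
\Delta G\le C_3P^{2^{r-1}}+\eta|I|
\end{equation}
on every interval $I$, of any length, on which $\rho\ge C_1T$.

If $\rho>C_1T$ on $[t_1,t_2]$, we are done. Otherwise let $t'$ and $t''$ be the first and last times in $[t_1,t_2]$ at which $\rho\le C_1T$. Then (\ref{outside}) holds on $[t_1,t']$ and on $[t'',t_2]$. At $t'$ and $t''$ we have $|V|\le CT^2$ and $\|\xi\|\le CT$. As $\dot\xi$ takes its values in the convex set $g-Z$,
\[
\delta\,(t''-t')\le\|\xi(t'')-\xi(t')\|\le CT .
\]
Hence $G(t'')-G(t')\le CT^2\le CP^{2^r}$. Adding the three increments gives (\ref{key}).
\end{proof}

For a strictly feasible system $\delta=0$. However, most of the frozen systems followed by a large trajectory have $\delta'>0$, and this makes the energy decrease.

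\begin{lemma}\label{decay}
Suppose that the $b_e$ span $\mathcal X\ne\{0\}$, and that $g=\sum_eb_ef_e^*$ with all $|f^*_e|<1$. Then $F\ge0$ and $\rho^2/C\le V\le C\rho^2$. There are constants $\epsilon>0$ and $C_*\ge1$ such that
\[
T\ge C_*P^{2^{r-1}}\ \text{ and }\ V(t_0)\ge C_*T^2\quad\Longrightarrow\quad V(t_0+T)\le V(t_0)-\epsilon T .
\]
Consequently $\limsup_{t\to\infty}\rho(t)\le CP^{2^{r-1}}$.
\end{lemma}

\begin{proof}
The function $F(q)=\sum_e(|q_e|-f_e^*q_e)$ lies between two positive multiples of $\|q\|$. This gives the first assertion. For large $C_*$, Lemma \ref{window} therefore applies to $I=[t_0,t_0+T]$. Call a time in $I$ \emph{neutral} if the frozen system provided by that lemma at this time has $\delta'=0$.

At a neutral time, $g'=\sum_{e\in S}b_ef'_e$ with $|f'_e|\le1$. Thus $F(q)=\sum_{e\in S}(|q_e|-f'_eq_e)\le2mC_1T^2$, and so $\|q\|\le C_4T^2$. Suppose that a neutral time exists. Since $\|\dot q-\xi(t_0)\|\le CT$ on $I$, we get $\|q(t_0)\|\le T\|\xi(t_0)\|+CT^2$, whence
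\[
C_*T^2\le V(t_0)\le C\big(\|\xi(t_0)\|^2+T^2\big).
\]
For large $C_*$, the component of $\dot q$ in the direction of $\xi(t_0)$ then exceeds $4C_4T$ throughout $I$. So $q$ spends at most time $T/2$ in the ball of radius $C_4T^2$. In every case, the neutral times have measure at most $T/2$.

Let $\delta_0>0$ be a lower bound for the nonzero values of $\delta'$, and put $\epsilon=\lambda\delta_0^2/8$. Apply Lemma \ref{energy} with $\eta=\epsilon$ to the frozen systems, and Lemma \ref{crude} on the removed intervals. This gives
\[
\Delta V\le CP^{2^{r-1}}+\epsilon T-\lambda\delta_0^2\,(T/2-mC_1),
\]
which is at most $-\epsilon T$ for large $C_*$.

Finally, take $T=C_*P^{2^{r-1}}$. Over a step of length $T$, the energy decreases by at least $\epsilon T$ if it starts above $C_*T^2$. Within any step it increases by at most $CPT\le CT^2$. Hence $\limsup V\le CT^2$.
\end{proof}

It remains to treat the boundary of feasibility, where $F$ is not coercive. We show that the edges without spare capacity can supply energy only in proportion to the momentum they transfer.

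\begin{lemma}\label{feasible}
If $g\in Z$ and $r\ge1$, then every trajectory of width $P$ on $[0,\infty)$ satisfies
\[
\sup_{t\ge0}\|\xi(t)\|\le C\big(\|\xi(0)\|+\|z(0)\|^{1/2}+P^{2^{r-1}}\big).
\]
\end{lemma}

\begin{proof}
Write $g=\sum_eb_ef_e^*$ with $|f_e^*|\le1$, such that $S=\{e\mid|f_e^*|<1\}$ is as large as possible. After changing the signs of some pairs $(b_e,f_e)$, we may assume that $f_e^*=-1$ for $e\notin S$. Let $W$ be the span of the $b_e$ with $e\in S$, and put
\[
j=\sum_{e\notin S}(1+f_e)\ge0,\qquad h=-\sum_{e\notin S}(1+f_e)b_e .
\]
Then $\|h\|\le Cj$ and $\dot\xi=\sum_{e\in S}b_e(f_e^*-f_e)+h$.

\emph{Step 1: the edges outside $S$.} No nontrivial nonnegative combination of the $b_e$ with $e\notin S$ lies in $W$. Otherwise a small perturbation of $f^*$ would enlarge $S$. Gordan's theorem gives a vector $\zeta\perp W$ with $\zeta^\top\dot\xi\le-j$, and so
\begin{equation}\label{impulse}
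\int_0^tj\le C\big(\|\xi(0)\|+\|\xi(t)\|\big).
\end{equation}
Let $\Phi=2\sum_{e\notin S}(b_e^\top z-P)_+$. Let $\iota_e=1$ if $b_e^\top z>P$, and $\iota_e=0$ otherwise. Then
\[
\dot\Phi+\xi^\top h=\sum_{e\notin S}\xi_e\,(2\iota_e-1-f_e).
\]
A term with $\xi_e\ge0$ is nonpositive, since $\iota_e=1$ then forces $f_e=1$. A term with $\xi_e<0$ is positive only if $\iota_e=0$ and $f_e>-1$. In that case $s_e\ge-P$, so $\tau_e|\xi_e|=b_e^\top z-s_e\le2P$. Thus $\dot\Phi+\xi^\top h\le CPj$, and
\begin{equation}\label{work}
\int_0^t\xi^\top h\le C\|z(0)\|+CP\int_0^tj .
\end{equation}
If $S$ is empty, the left side is the increment of $\frac12\|\xi\|^2$, and the lemma follows from (\ref{impulse}). From now on let $r_0=\dim W\ge1$.

\emph{Step 2: the edges in $S$.} Subscripts $W$ and $\perp$ denote the projections onto $W$ and $W^\perp$. Consider the relay system on $W$ with edge set $S$ and constant vector $\sum_{e\in S}b_ef_e^*$. It satisfies the assumptions of Lemma \ref{decay}. Let $V_W$ be its energy at $(z_W,\xi_W)$. Put $T=C_*(C'P)^{2^{r_0-1}}$, with $C'\ge1$ specified below. For $I=[t_0,t_0+T]$ and $J=\int_Ij$, we claim that
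\begin{equation}\label{forced}
V_W(t_0)\ge C_*T^2\quad\Longrightarrow\quad \Delta V_W\le\int_I\xi_W^\top h+CT^2J .
\end{equation}
If $J\ge P/T$, this follows from Lemma \ref{crude}. If $J<P/T$, define
\[
\tilde z(t)=z_W(t)-\int_{t_0}^t(t-s)h_W(s)\,ds,\qquad\tilde\xi=\dot{\tilde z}.
\]
On $I$ we have $\|\tilde\xi-\xi_W\|\le CJ$ and $\|\tilde z-z_W\|\le CTJ\le CP$. So $\tilde z$, with the same $f_e$, is a trajectory of the system on $W$. Its width is $C'P$ for a constant $C'$ independent of $T$, and this fixes $C'$. By Lemma \ref{decay}, its energy has a nonpositive increment over $I$. Now
\[
\Delta\tfrac12\|\xi_W\|^2-\int_I\xi_W^\top h=\int_I\xi_W^\top\dot{\tilde\xi}\le\Delta\tfrac12\|\tilde\xi\|^2+CTJ,
\]
and the values of $F$ along the two curves differ by at most $CTJ$. This proves (\ref{forced}).

\emph{Step 3: summation.} Since $\dot\xi$ is bounded, there is a level $L=CT^2\ge C_*T^2$ such that $V_W(t_0)<C_*T^2$ implies $V_W\le L$ on $I$. Let
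\[
U=\max(V_W,L)+\tfrac12\|\xi_\perp\|^2\ \ge\ \tfrac12\|\xi\|^2 .
\]
We claim that on every interval $I$ of length $T$,
\begin{equation}\label{U}
\Delta U\le\int_I\xi^\top h+CT^2J .
\end{equation}
The increment of $\frac12\|\xi_\perp\|^2$ equals $\int_I\xi_\perp^\top h$. So if $V_W\ge L$ at both ends of $I$, then (\ref{U}) is (\ref{forced}). Otherwise $\|\xi_W\|\le CT$ on $I$, and hence $|\int_I\xi_W^\top h|\le CTJ$. The increment of $\max(V_W,L)$ is then zero if $V_W(t_0)<C_*T^2$. If $V_W(t_0)\ge C_*T^2$, it is at most $(\Delta V_W)_+\le CT^2J$ by (\ref{forced}). This proves (\ref{U}).

Sum (\ref{U}) and use (\ref{work}). When $t$ is a multiple of $T$, we get
\[
\|\xi(t)\|^2\le C\Big(\|\xi(0)\|^2+\|z(0)\|+T^2+T^2\int_0^tj\Big).
\]
If $S$ contains all edges, then $j=0$ and $T\le CP^{2^{r-1}}$, which gives the bound. If not, then $r_0\le r-1$ by Step 1, so $T^2\le CP^{2^{r-1}}$. Inserting (\ref{impulse}) and solving the quadratic inequality for $\|\xi(t)\|$ gives the bound again. Between multiples of $T$, the vector $\xi$ changes by at most $CT$.
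\end{proof}

We can now state the first main result.

\begin{theorem}\label{main}
Consider the system (\ref{loop}) on a weakly connected graph with $n\ge2$ vertices, with a positive definite quadratic Hamiltonian, any positive gains and any constraints $u^-<u^+$. Let $d$ have mean $\bar d$ and fluctuation at most $A$, and put $A_*=1+A+\|\chi\|$.
\begin{enumerate}
\item[(i)] Every trajectory satisfies $\sup_{t\ge0}\|x(t)-tv\|<\infty$, where $v$ is the overload vector. In particular, $x$ is bounded if and only if $\bar d$ is feasible.
\item[(ii)] If $\bar d$ is feasible, then
\[
\sup_{t\ge0}\|x(t)\|\le C\big(\|x(0)\|+\|x_c(0)\|^{1/2}+A_*^{2^{n-2}}\big).
\]
\item[(iii)] If $\bar d$ is strictly feasible, then
\[
\limsup_{t\to\infty}\big(\|y(t)\|+\|x_c(t)\|^{1/2}\big)\le CA_*^{2^{n-2}}.
\]
In particular, the load is balanced on average: $\frac1t\int_0^ty=O(1/t)$.
\end{enumerate}
The constant $C$ depends only on $B,E,Q,R,K,u^-,u^+$ and $\bar d$.
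\end{theorem}

\begin{proof}
Recall (\ref{back}), (\ref{width}) and $r=n-1$. Part (ii) is Lemma \ref{feasible}. Part (iii) is Lemma \ref{decay}, applied to the projection of the trajectory onto the span of the $b_e$.

For (i), write $\bar v=Q^{1/2}v=g-\sum_eb_ef_e^*$ with $|f_e^*|\le1$. As $\bar v$ has least norm in $g-Z$, we have $\bar v^\top(\dot\xi-\bar v)\ge0$, and $f_e^*=\sgn(b_e^\top\bar v)$ whenever $b_e^\top\bar v\ne0$. Consider
\[
\bar V=\tfrac12\|\xi-t\bar v\|^2+\sum_e(|q_e|-f_e^*q_e)=V+\bar v^\top q-t\,\bar v^\top\xi+\tfrac12t^2\|\bar v\|^2 .
\]
By Lemma \ref{crude},
\[
\dot{\bar V}=\dot V+\lambda\bar v^\top\dot\xi-t\,\bar v^\top(\dot\xi-\bar v)\le CP .
\]
Hence $\xi=t\bar v+O(t^{1/2})$ and $s_e=\frac12t^2\,b_e^\top\bar v+O(t^{3/2})$. After some finite time, therefore, $f_e=f_e^*$ on all edges outside $S=\{e\mid b_e^\top\bar v=0\}$. From then on, $z-\frac12t^2\bar v$ is a trajectory of width $P$ of the relay system with edge set $S$ and constant vector $\sum_{e\in S}b_ef_e^*$. Its velocity $\xi-t\bar v$ is constant if $S$ is empty, and is bounded by Lemma \ref{feasible} otherwise.
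\end{proof}

Combining (i) with (\ref{limit}) shows that the PI controllers are optimal up to a constant.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, each trajectory of (\ref{loop}) admits a constant $C$ such that $H(x(t))^{1/2}\le H(x'(t))^{1/2}+C$ for all $t\ge0$. Here $x'$ is the storage produced, from the same $x(0)$ and $d$, by any measurable flow with values in $\mathcal U$.
\end{corollary}

\begin{exmp}
Take the triangle $1\to2\to3\to1$ of \cite{WS14a}, with $Q=I$ and constraint intervals $[1,b]$, $[2,3]$, $[0,3]$. Add arbitrary periodic in/outflows of mean zero. For $b=2.5$ the mean is strictly feasible, so $x$ and $x_c$ are bounded. For $b=2$ the first two edges have no spare capacity, yet $x$ is still bounded. For $b=1.5$ we have $x(t)=t\,(\frac14,-\frac12,\frac14)^\top+O(1)$.
\end{exmp}

\section{Amplification of periodic in/outflows along a path}

We now show that the exponent in Theorem \ref{main} is the true one. The path carries a hierarchy of oscillations. Each of them gains energy because the previous one displaces the point at which its force switches, much as a moving wall does in Fermi acceleration \cite{Fermi49}. A displacement of order $a$ sustains a velocity of order $a$, and hence a displacement of order $a^2$, at the next level.

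Let the $k$-th edge run from vertex $k$ to vertex $k+1$, for $1\le k\le n-1$. Take $Q,R,K,E$ to be identity matrices, all constraint intervals equal to $[-1,1]$, and $\bar d=0$. With $x=\dot z+\dot p$ and $x_c=B^\top(z+p)$, the system (\ref{loop}) reads
\[
\ddot z_i=f_i-f_{i-1},\qquad f_k=\sigma(s_k+\pi_k),\qquad s=B^\top(z+\dot z),\qquad\pi=B^\top(p+\dot p),
\]
where $f_0=f_n=0$. We regard $\pi$ as an input and recover $p$ at the end. On the subspace $\mathbf 1^\top z=0$ we use the Jacobi coordinates $w_k=z_{k+1}-\frac1k\sum_{i\le k}z_i$. They satisfy
\begin{equation}\label{jacobi}
\ddot w_k=f_{k+1}-\gamma_kf_k,\qquad s_k=w_k+\dot w_k-\beta_k(w_{k-1}+\dot w_{k-1}),
\end{equation}
where $\gamma_k=1+1/k$, $\beta_k=1-1/k$ and $w_0=0$. In particular $|\ddot w_k|\le3$.

For $\varphi\in\{-1,0,1\}$, let $\Sigma_k(\varphi)$ be the system formed by the levels $1,\dots,k$ of (\ref{jacobi}) with $f_{k+1}\equiv\varphi$. Its \emph{speed} $Y\ge0$ is defined by $\frac12Y^2=\frac12\dot w_k^2+\gamma_k|w_k|-\varphi w_k$. Note that $\gamma_k\pm\varphi\in[1/n,3]$, and that
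\begin{equation}\label{speed}
\frac{d}{dt}\,\tfrac12Y^2=\gamma_k(\sgn w_k-f_k)\,\dot w_k .
\end{equation}
If $w_i=\dot w_i=0$ for all $i<k$, then this remains so under the \emph{holding rule}
\[
\pi_i=\frac ik\,f_k,\qquad i<k .
\]
A \emph{configuration} of $\Sigma_k(\varphi)$ is a state together with a value of $(\pi_1,\dots,\pi_k)$. We need the following kinds.
\begin{itemize}
\item \emph{Rest} is the zero state with $\pi_i=i\varphi/(k+1)$ for $i\le k$. It is an equilibrium.
\item A configuration is \emph{free} if the levels below $k$ vanish and obey the holding rule, $\pi_k=0$, and $f_k=\sgn w_k\neq0$. The lower levels then form $\Sigma_{k-1}(f_k)$ at rest.
\item A free configuration is \emph{high} if $|\dot w_k|\le Y/2$, and is an \emph{apex} if $\dot w_k=0$. In a high configuration, $Y^2/8\le|w_k|\le nY^2/2$.
\end{itemize}

Let $\Gamma$ be a sufficiently large absolute constant, and put $N=\Gamma n$. Given a number $A_0\ge N^{5n}$, define
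\[
Y_0=N^{2n},\qquad M_k=N^{n-k},\qquad A_k=A_{k-1}^2/N^{2n}=N^{2n}\big(A_0/N^{2n}\big)^{2^k}.
\]
\emph{Steering} between configurations always uses inputs $\pi_i$ that are bounded by $A_0$ and Lipschitz with constant $A_0$. In this section the constants implied by $O(\cdot)$ are absolute; in particular, they do not depend on $n$, $k$ or $\Gamma$.

\begin{lemma}\label{small}
The system $\Sigma_k(\varphi)$ can be steered to rest from any high configuration with speed in $[Y_0,2Y_0]$. It can also be steered from rest to an apex of speed $Y_0$, with either sign of $w_k$. Both motions take time $O(nY_0)$, and $|w_k|+|\dot w_k|=O(nY_0^2)$ along them.
\end{lemma}

\begin{proof}
Use the holding rule. Any $C^2$ function $w_k$ with $|\varphi-\ddot w_k|\le\gamma_k$ is then generated by
\begin{equation}\label{invert}
\pi_k=f_k-w_k-\dot w_k,\qquad f_k=(\varphi-\ddot w_k)/\gamma_k .
\end{equation}
Starting from the high configuration, keep $f_k=\sgn w_k$ for one time unit. During this time, multiply the input (\ref{invert}) by a factor that rises linearly from $0$ to $1$. The argument of $\sigma$ is a convex combination of $s_k$ and $f_k$, so it stays saturated. In a second time unit, bring $\ddot w_k$ linearly to zero.

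Now join $(w_k,\dot w_k,0)$ to $(0,0,0)$ by a quintic polynomial over a time $\Theta=C'nY_0$. Along it $|\ddot w_k|=O(nY_0^2/\Theta^2+Y_0/\Theta)$. This is at most $1/n\le\gamma_k-1$ for a suitable absolute constant $C'$. Throughout the motion, $w_k=O(nY_0^2)$, $\dot w_k=O(Y_0)$ and $\dot f_k=O(1)$. So the inputs obey the required bounds.

For the second motion, run the function $w_k$ obtained from the apex backwards in time, and compute the inputs by the same formulas.
\end{proof}

\begin{lemma}\label{cascade}
There is an absolute constant $C_0$, independent of $\Gamma$, such that the following holds for $1\le k\le n-1$, $\varphi\in\{-1,0,1\}$ and every real $a$ with $A_0\le|a|\le A_k$.
\begin{enumerate}
\item[(a)] $\Sigma_k(\varphi)$ can be steered from rest to an apex with $1\le w_k/a\le2$.
\item[(b)] $\Sigma_k(\varphi)$ can be steered to rest from any free configuration with $\frac12\le w_k/a\le3$ and $\dot w_k^2\le|a|/(4n)$.
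\end{enumerate}
Each motion takes time at most $C_0n|a|/M_k$, and $|w_k+\dot w_k|\le11n|a|$ along it.
\end{lemma}

\begin{proof}
We use induction on $k$, and write $M=M_k$. The motions are assembled from the following one.

\smallskip\noindent\emph{Swing.} From a high configuration with speed $Y\in[Y_0,A_{k-1}/M]$, one can steer in time at most $4nY$ to an apex on the opposite side. Its speed $Y'$ satisfies $M/2\le|Y'-Y|\le9M$, and the sign of $Y'-Y$ can be prescribed. The squared speed is $Y^2+O(MY)$ throughout.

\smallskip\emph{Step 1: a swing with a given offset.} By symmetry, assume that $w_k(0)>0$. As long as $f_k=1$, the function $w_k$ follows a concave parabola. This parabola reaches zero with velocity $-Y$ at a time $t_*\in[Y/6,3nY/2]$. Put
\[
\ell=30nM,\qquad t_1=t_*-\ell,\qquad t_2=t_*+\ell .
\]
Then $\ell^2\le Y$ and $\ell\le Y/12$. Let $\alpha=-MY$ if the speed is to increase, and $\alpha=MY$ if it is to decrease. Write
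\[
s_k+\pi_k=w_k+\dot w_k-\omega,\qquad \omega=\beta_k(w_{k-1}+\dot w_{k-1})-\pi_k .
\]
In Step 2 we arrange that the offset $\omega$ satisfies
\begin{equation}\label{offset}
|\omega|\le11nMY\ \text{ at all times},\qquad \omega=\omega_1+O(Y)\ \text{ on }[t_1,t_2],
\end{equation}
for a constant $\omega_1$ with $\frac12\le\omega_1/\alpha\le2$. Outside $[t_1-Y/12,\,t_2+Y/12]$ the configuration will be free.

On $[0,t_1]$ the parabola has $|\dot w_k|\le Y$ and, by concavity, $w_k\ge\min(Y^2/8,\ell Y/2)=15nMY$. By (\ref{offset}), this is consistent with $f_k=1$.

On $[t_1,t_2]$ we have $\dot w_k=-Y+O(\ell)$ and $w_k=-Y(t-t_*)+O(Y)$, whatever the values of $f_k$. So $w_k$ decreases from at least $15nMY$ to at most $-15nMY$. Moreover $s_k+\pi_k=w_k-\omega_1+O(Y)$. Hence $f_k=\sgn(w_k-\omega_1)$, except while $w_k$ is within $O(Y)$ of $\omega_1$. Integrating (\ref{speed}) with respect to $w_k$ gives
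\begin{equation}\label{kick}
\tfrac12Y'^2-\tfrac12Y^2=-2\gamma_k\omega_1+O(Y),
\end{equation}
where $Y'$ is the speed at $t_2$. The partial integrals are $O(MY)$. Since $MY\le2\gamma_k|\omega_1|\le8MY$, and both $M$ and $Y/M$ are at least $\Gamma$, the stated bounds on $Y'-Y$ follow.

After $t_2$, the parabola with $f_k=-1$ reaches its apex in a time between $Y/6$ and $2nY$. Until then $w_k\le-15nMY$ and $\dot w_k\le0$. By (\ref{offset}), this is consistent with $f_k=-1$, and the speed remains $Y'$.

\smallskip\emph{Step 2: producing the offset.} Suppose first that $MY\le A_0$, which is always the case for $k=1$. Use the holding rule and $\pi_k=-\omega$. Here $\omega$ equals $\alpha$ on $[t_1,t_2]$, and is joined to zero by linear ramps of duration $Y/12$. Then (\ref{offset}) holds. The inputs obey the required bounds, since $|\dot\pi_k|\le12M$ and $|\dot f_k|\le2Y+3+12M\le A_0$.

Suppose now that $MY>A_0$. Then $k\ge2$ and $A_0\le|\alpha|\le A_{k-1}$. Keep $\pi_k=0$. By the induction hypothesis, the motions (a) and (b) at level $k-1$ with $a=\alpha$ take time at most
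\[
C_0nMY/M_{k-1}=C_0Y/\Gamma\le Y/12 .
\]
Let $\Sigma_{k-1}(1)$ wait at rest, and then perform (a) so as to finish exactly at $t_1$.

On $[t_1,t_2]$ keep all inputs constant. There $|\dot w_{k-1}|\le6\ell$, and $w_{k-1}$ moves by at most $6\ell^2\le6Y$. So $f_{k-1}$ stays equal to $\sgn\alpha$, and the levels below $k-1$ stay at rest. At $t_2$ the first $k-1$ levels are in a free configuration with
\[
\tfrac12\le w_{k-1}/\alpha\le3,\qquad \dot w_{k-1}^2\le36Y\le|\alpha|/(4n).
\]
Perform (b) for $\Sigma_{k-1}(-1)$, and then wait at rest. Since $\frac12\le\beta_k\le1$, the conditions (\ref{offset}) hold with $\omega_1=\beta_kw_{k-1}(t_1)$. Step 1 confirms the values $f_k=1$ before $t_1$ and $f_k=-1$ after $t_2$ that were used for the lower levels. So the constructed curve is the solution of $\Sigma_k(\varphi)$, and the swing is established.

\smallskip\emph{Step 3: assembling the motions.} If $Y^2\le20|a|$, then $M^2Y^2\le20M^2A_k\le A_{k-1}^2$. Swings are thus available whenever $Y_0^2\le Y^2\le20|a|$.

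For (a), use Lemma \ref{small} to reach an apex of speed $Y_0$ on the side of $a$. Its height $|w_k|$ is less than $|a|$. As long as the height is less than $|a|$, so that $Y^2\le6|a|$, perform two swings that increase the speed. Such a pair multiplies the height by at most $(1+18M/Y_0)^2\le2$. The process therefore ends with $1\le w_k/a\le2$.

In (b), the initial speed satisfies $Y_0^2\le|a|/n\le Y^2\le19|a|$, so the configuration is high. Perform swings that decrease the speed until it lies in $[Y_0,2Y_0]$, and then apply Lemma \ref{small}.

In both cases the squared speed stays below $20|a|$ during the swings. Thus $|w_k|\le10n|a|$ and $|\dot w_k|\le n|a|$. These bounds also hold for the motions of Lemma \ref{small}. There are $O(\sqrt{|a|}/M)$ swings, each of duration $O(n\sqrt{|a|})$, and $Y_0\le|a|/M$. The total time is therefore $O(n|a|/M)$. The implied constant comes only from Lemma \ref{small} and the numerical bounds in the statement of the swing. We take it as $C_0$, and then choose $\Gamma\ge12C_0$.
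\end{proof}

This gives the second main result.

\begin{theorem}\label{lower}
There is an absolute constant $c$ with the following property. Let $n\ge3$ and $A\ge n^{cn}$. Consider (\ref{loop}) on the path with $n$ vertices, with $Q,R,K,E$ identity matrices and all constraint intervals equal to $[-1,1]$. There exist periodic in/outflows $d$ with mean zero, fluctuation at most $A$, $\|d(t)\|\le A$ and $\mathbf 1^\top d(t)=0$, for which (\ref{loop}) has a periodic solution satisfying
\[
\min\Big(\max_t\|x(t)\|,\ \max_t\|y(t)\|,\ \max_t\|x_c(t)\|^{1/2}\Big)\ \ge\ \Big(\frac{A}{n^{cn}}\Big)^{2^{n-2}} .
\]
The period depends on $n$ and $A$. By lengthening it, the solution can be made to start arbitrarily close to the origin.
\end{theorem}

\begin{proof}
Choose $c$ such that $n^{cn}\ge2n^2N^{5n}$ for all $n\ge3$, and put $A_0=A/(2n^2)$. The whole system is $\Sigma_{n-1}(0)$. Apply (a) and then (b) of Lemma \ref{cascade} with $a=A_{n-1}$, wait at rest, and repeat. This gives a periodic solution $z$ and a periodic Lipschitz input $\pi$, which vanishes during the rest.

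Let $\varpi\perp\mathbf 1$ solve $B^\top\varpi=\pi$. Then $\|\varpi\|$ and $\|\dot\varpi\|$ are at most $n^2A_0=A/2$. Define
\[
p(t)=\int_0^\infty e^{-s}\varpi(t-s)\,ds,\qquad d=\ddot p=\dot\varpi-\dot p .
\]
Then $p$ is periodic, $p+\dot p=\varpi$, and $\|p\|,\|\dot p\|\le A/2$. So $d$ has the stated properties, and $x=\dot z+\dot p$, $x_c=B^\top(z+p)$ is a periodic solution of (\ref{loop}). At the end of the rest we have $z=\dot z=0$ and $\dot p=-p$. There $p$ tends to zero as the rest is lengthened, and we take this instant as $t=0$.

At the end of (a) we have $w_{n-1}\ge A_{n-1}$ and $Y^2\ge2A_{n-1}$. During the next swing, $|\dot w_{n-1}|$ therefore exceeds $A_{n-1}^{1/2}$. Since $w_{n-1}=\sum_k\frac{k}{n-1}(B^\top z)_k$ and $\|B\|\le2$,
\[
2\max_t\|x\|\ge\max_t\|y\|\ge\frac{A_{n-1}^{1/2}}{\sqrt n}-A,\qquad \max_t\|x_c\|\ge\frac{A_{n-1}}{\sqrt n}-A .
\]
For $n\ge3$ we have $A_{n-1}^{1/2}\ge A_2^{1/2}\ge N^{2n}A_0\ge2\sqrt n\,A$. So each of the three maxima in the theorem is at least
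\[
A_{n-1}^{1/2}/N^n=\big(A_0/N^{2n}\big)^{2^{n-2}}\ge\big(A/n^{cn}\big)^{2^{n-2}}.\qedhere
\]
\end{proof}

On the path $\chi=0$, and the mean $\bar d=0$ is strictly feasible. We conclude the following.

\begin{corollary}
For no $n\ge3$ can the exponent $2^{n-2}$ in Theorem \ref{main}(ii) or (iii) be lowered. On the path of Theorem \ref{lower}, periodic in/outflows with amplitude and fluctuation at most $2n^{cn}$ can sustain a storage of norm at least $2^{2^{n-2}}$.
\end{corollary}

\begin{remark}
The bound on $p$ in Definition \ref{class} cannot be omitted, even for one edge. For $n=2$, drop the restriction $|\pi_1|\le A_0$ and repeat the speed-increasing swing forever. Then $|\dot\pi_1|\le12M_1$, so $\dot p$ and $d=\ddot p$ are bounded, while $x$ is unbounded. Compare \cite{Wang12}, where the gains are designed for the given class of integral-bounded disturbances.
\end{remark}

\section{CONCLUSIONS}

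For quadratic Hamiltonians we have determined when saturated PI controllers keep the storage of a distribution network bounded under periodic in/outflows. Feasibility of the mean is necessary and sufficient, and without it the storage grows at the least possible rate. For a feasible mean, the storage is bounded by a polynomial of degree $2^{n-2}$ in the fluctuation, and this degree is attained on a path. Without the saturations the loop is linear, and so is its dependence on the fluctuation.

Three questions are not settled here. The in/outflows of Theorem \ref{lower} have a long period, and we do not know the sharp exponent for a fixed period or for a single sinusoid. We have not shown that trajectories approach a periodic regime. Finally, the change of variables in Section 4 needs a linear gradient of $H$, so general strictly convex Hamiltonians require a different argument.

\end{document}
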